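# A Sharp Depth Threshold for Norm-Constrained Deep State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep state-space models (SSMs) stack diagonal linear recurrences. Such a stack is again a linear recurrence, so it is unclear what depth contributes. We answer this question for models whose weight matrices have spectral norm at most one, followed by a single output gain, which we call the norm. Let $\kappa_l(T)$ be the least norm at which depth $l$ and unlimited width represent every kernel of gain at most one up to lag $T$. We determine $\kappa_l(T)$ for all $l$ and $T$, up to a factor polynomial in $l$. At fixed depth it has order $T/(\ln T)^{(l-1)/2}$, so every layer strictly increases expressivity. There is a sharp threshold at depth $2\ln T$: the norm must be a power of $T$ at depth $(2-\eta)\ln T$, and a constant suffices at depth $(2+\eta)\ln T$. Depth $O(\ln T)$ brings the norm arbitrarily close to one, where the classical cascade uses $T$ layers. The representations are exact and have near-optimal width. The lower bound also holds with arbitrary 1-Lipschitz nonlinearities.

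## 1 Introduction

SSMs such as S5 [1] and the LRU [2] process long sequences with many layers of diagonal recurrences. Bao, Yu, Jiang and Li [3] asked which sequence relationships a deep SSM handles better than a shallow one. They showed that depth and width are interchangeable for unconstrained linear models, and proposed that the difference appears when the weights are bounded. They proved that a shallow model with entries at most $c$ can be rewritten with $l$ layers and entries at most $2c^{2/(l+1)}$. They also observed that deep models fit a delayed impulse better.

This leaves their question open in two respects. There is no lower bound, so no target is shown to need depth. Moreover, their $l+1$ bounds multiply to $2^{l+1}c^2$, so the bound spreads the norm over the layers without reducing the product. The product is unchanged by rescaling between layers, and it is what enters a Lipschitz certificate.

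We study such a product norm, and find that the attainable memory grows exponentially with depth while remaining bounded at any width. Our contributions are as follows.

- In Theorem 4.1, we determine the trade-off between depth and norm. The delayed impulse is the hardest target, up to a factor polynomial in $l$. A strict depth hierarchy follows.
- In Theorem 4.3, we show that the minimal depth for universality at bounded norm is $(2+o(1))\ln T$. In Theorem 4.4, we obtain norm $1+\varepsilon$ at depth $O_\varepsilon(\ln T)$.
- In Theorem 4.5, we attain these bounds with width $O(l^2T)$. They apply to targets with arbitrary non-normal state matrices, a case left open in [3].
- In Theorem 4.7, we extend the lower bound to nonlinear models.

## 2 Related works

**Expressivity of state-space models.** The cost of long memory in one layer is studied in [4, 5, 6]. Depth separations are known for state tracking and function composition [7, 8], and the memory of deep linear RNNs is analyzed in [9]. These works do not give a width-independent trade-off between depth and norm for linear targets.

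**Norm-constrained recurrences.** The L2RU architecture [10] has a dense core and a diagonal core, each with a certified gain. Its authors note that the diagonal core is conservative. That core is a layer of our model after rescaling, and our results quantify the loss.

The two extremes of the trade-off are classical. One layer needs norm of order $T$, by the theory of nuclear Hankel operators [11]. Norm one is attained with $T$ layers, by factoring a Blaschke product. Our depth-two rate matches the bound $n/\sqrt{\ln n}$ for powers of Kreiss bounded operators [12], which was recently improved by a power of $n$ [13].

**Sources of the techniques.** At a fixed frequency, our model resembles a quantum algorithm for ordered search, and we borrow from that literature. Averaging over translations comes from [14], and weighted progress measures from [15]. A packet moving at constant speed on a logarithmic scale appears in [16], for a different oracle. The unrolling step in Theorem 4.4 is due to Belovs and Yolcu [17], and its use of Gram matrices is standard in interpolation theory [18]. The Möbius invariance in Lemma A.2 is that of homogeneous weighted shifts [19]. The width bound uses spectral sparsification [20].

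## 3 Problem Formulation

### 3.1 Deep Linear State-Space Models

An $l$-layer model maps a scalar input $u_0=x$ to a scalar output $y=c\,u_l$ through

$$
\begin{pmatrix}h_k(t+1)\\ u_k(t)\end{pmatrix}=W_k\begin{pmatrix}h_k(t)\\ u_{k-1}(t)\end{pmatrix},\qquad W_k=\begin{pmatrix}A_k&B_k\\ C_k&D_k\end{pmatrix},\qquad h_k(0)=0. \tag{1}
$$

The weights are complex, and each $A_k$ is diagonal with spectral radius less than one. The *width* is the largest dimension of any $h_k$ or $u_k$. The output is a convolution $y=\rho*x$.

We write $\|\rho\|_T$ for the operator norm of this convolution on sequences indexed by $0,\dots,T$. We write $\rho\equiv_T\rho'$ if two kernels agree at these lags. The delayed impulse $\delta_T$ equals one at lag $T$ and zero elsewhere.

### 3.2 Norm-Constrained Hypothesis Space

A layer is *contractive* if $\|W_k\|_2\le1$. Define

$$
\mathcal K_{c,l}^m=\{\rho:\ \rho\text{ is the kernel of (1) with contractive layers and width at most }m\}.
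$$

We call $c$ the *norm* of the model. Any diagonal layer becomes contractive after scaling down $B_k,C_k,D_k$, and $c$ collects the product of these scalings. The norm bounds the $\ell^2$ gain at every sequence length.

The model of [3] has layers with transfer functions $(I-zA_k)^{-1}B_k$ and a readout $C$. It has a representation (1) with norm at most

$$
\|C\|_2\prod_k\|(I-|A_k|)^{-1}B_k\|_2, \tag{2}
$$

so our lower bounds apply to this product. The factor $1-|a|$ in (2) acts as a step size, and some such normalization is necessary. Separate bounds on $A$, $B$ and $C$ allow one layer to produce a delay from eigenvalues near the roots of unity, but they also allow gain of order $T$.

Our main object is

$$
\kappa_l(T)=\inf\Big\{c:\ \text{every }\rho\text{ with }\|\rho\|_T\le1\text{ satisfies }\rho\equiv_T\rho'\text{ for some }\rho'\in\textstyle\bigcup_m\mathcal K^m_{c,l}\Big\}.
$$

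With a dense state matrix, one layer of norm one would suffice. Thus $\kappa_l(T)$ is the price of diagonal recurrences.

## 4 Main Results

Throughout, $l\ge1$, $T\ge2$, and $K$ is a sufficiently large absolute constant. Put $\alpha=(l-1)/(2\ln T)$ and

$$
E_l(T)=\sup_{0<\beta\le1}T^{1-\beta}\beta^{(l-1)/2}=\begin{cases}T^{\,1-\alpha+\alpha\ln\alpha},&\alpha\le1,\\ 1,&\alpha\ge1,\end{cases}
$$

with $0\ln0=0$.

### 4.1 The Trade-off between Depth and Norm

**Theorem 4.1.** *We have*

$$
\frac{E_l(T)}{4l}\le\kappa_l(T)\le Kl^4E_l(T).
$$

*The lower bound holds for the single target $\delta_T$. More precisely, every $\rho\in\mathcal K^m_{c,l}$ satisfies $|\rho(T)|\le4cl/E_l(T)$, whatever the width $m$.*

The two bounds are proved in Appendices A.2 and A.4.

Depth two illustrates the mechanism. One layer can spread an impulse so that its amplitude at lag $t$ is about $1/(t\sqrt{\ln T})$. These amplitudes have bounded total energy, but their sum is about $\sqrt{\ln T}$. A second layer with time constant $T$ adds them coherently, which gains a factor $\sqrt{\ln T}$ over a single layer. The same gain recurs at every fixed depth.

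**Corollary 4.2.** *For fixed $l$,*

$$
\kappa_l(T)=\Theta_l\big(T/(\ln T)^{(l-1)/2}\big).
$$

*There is $\lambda>0$, depending on $l$ and $T$, such that $\lambda\delta_T$ is represented up to lag $T$ with depth $l+1$, norm one and width $O_l(T)$. Every depth-$l$ model within $\lambda/2$ of it in $\|\cdot\|_T$ has norm $\Omega_l(\sqrt{\ln T})$.*

### 4.2 Minimal Depth for Universality

**Theorem 4.3.** *Let $0<\eta\le1$ and $T\ge T_0(\eta)$.*

1. *If $l\le(2-\eta)\ln T$, then $\kappa_l(T)\ge T^{\eta^2/8}/(8\ln T)$.*
2. *If $l\ge(2+\eta)\ln T$, then $\kappa_l(T)\le K\eta^{-3}$.*

The constant 2 has a simple origin. An optimal layer adds roughly a standard exponential random variable to the logarithm of the lag. It therefore takes $\ln T$ layers to spread an impulse over $T$ lags, and another $\ln T$ layers to focus it again.

A constant multiple of this depth removes almost all amplification.

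**Theorem 4.4.** *If $0<\varepsilon\le1$ and $l\ge K\varepsilon^{-5}\ln T$, then $\kappa_l(T)\le1+\varepsilon$.*

Both theorems are proved in Appendix A.4.

### 4.3 The Role of Width

**Theorem 4.5.** *Let $0<\theta\le1$. The upper bounds of Theorems 4.1, 4.3 and 4.4, multiplied by $1+\theta$, are attained with width at most $Kl^2T/\theta^2$.*

Representing $\delta_T$ requires $lm\ge T$ states, because its $T\times T$ Hankel matrix is anti-triangular and invertible. At logarithmic depth, the width is therefore optimal up to logarithmic factors.

### 4.4 Beyond the Diagonal and Linear Cases

The norm bounds of [3] extend to normal state matrices, but not to general ones because of the condition number of the eigenvectors. Our bounds depend only on the gain, so the following is immediate.

**Corollary 4.6.** *Let $T$ be large. Every linear recurrent network with $\ell^2$ gain at most one, of any dimension and with any state matrix, is reproduced exactly up to lag $T$ by a diagonal model of depth $\lceil(2+\eta)\ln T\rceil$, width $O(T\ln^2T)$ and norm $O(\eta^{-3})$.*

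Nonlinearities cannot circumvent the lower bound.

**Theorem 4.7.** *In a model (1) with contractive layers, insert arbitrary 1-Lipschitz maps before, between and after the layers. Each map acts at a single time step and may depend on that step. If two inputs differ only at time $t_0$, then*

$$
|y(t_0+T)-y'(t_0+T)|\le\frac{4cl}{E_l(T)}\,|x(t_0)-x'(t_0)|.
$$

Thus, at bounded norm and depth at most $(2-\eta)\ln T$, the sensitivity to an input $T$ steps earlier is polynomially small at every width. The proof is in Appendix A.2.

## 5 Conclusion

Under a product norm, depth and width have different roles. Width supplies the number of states. Depth determines how far these states can carry information without amplification, and each layer multiplies that distance by about $\sqrt e$.

This work has the following limitations.

- The results concern representation. We make no claim about training and report no experiments.
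- The constructions use complex eigenvalues and the skip matrices $D_k$. Input-dependent recurrences are not covered.
- The powers of $l$, $\eta$ and $\varepsilon$ are not optimized. We also do not determine whether depth $O(\ln n)$ suffices for targets with $n$ states on an infinite horizon.

## A Proofs of the theorems and lemmas

### A.1 Model Structures and Standard Tools

We identify a sequence $(f_t)$ with the series $f(z)=\sum f_tz^t$. We write $\|f\|_\infty$ for its supremum on the unit circle, so that $\|f\|_T\le\|f\|_\infty$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a vector-valued $u$, let $G(u)=(\langle u_s,u_t\rangle)_{0\le s,t\le T}$.

We use five standard facts.

- **(F1) Carathéodory–Fejér.** If $\|\rho\|_T\le1$, then $\rho\equiv_Tf$ for some $f$ analytic on the closed disc with $\|f\|_\infty\le1$.
- **(F2) De la Vallée Poussin.** Let $V_n$ multiply $f_t$ by $\min\{1,(2-t/n)_+\}$. Then $V_n$ is convolution on the circle with a kernel of $L^1$ norm at most 3.
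- **(F3) Richter.** The integral of an integrable finite-dimensional function against a positive measure is a finite nonnegative combination of its values.
- **(F4) Gram matrices.** If $G(v)\preceq G(u)$, then $v\equiv_TUu$ for a constant contraction $U$.
- **(F5) Sparsification [20].** Given finitely many $x_j\in\mathbb R^n$ and an integer $d>1$, put $\lambda=(\sqrt d+1)/(\sqrt d-1)$. There are $s_j\ge0$, at most $dn$ of them nonzero, with $\lambda^{-2}\sum x_jx_j^\top\preceq\sum s_jx_jx_j^\top\preceq\sum x_jx_j^\top$.

For $|a|<1$, put $b_a(z)=\frac{z-a}{1-\bar az}$ and $e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az}$. Then

$$
1-b_a(z)\overline{b_a(\zeta)}=(1-z\bar\zeta)\,e_a(z)\overline{e_a(\zeta)}. \tag{3}
$$

The filter $v=b_au$ is a one-state layer with the unitary weight matrix $\left(\begin{smallmatrix}\bar a&s\\ s&-a\end{smallmatrix}\right)$, where $s=\sqrt{1-|a|^2}$. Its state therefore satisfies

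$$
|v(t)|^2-|u(t)|^2=|h(t)|^2-|h(t+1)|^2. \tag{4}
$$

Let $\mathcal A_l$ be the set of matrix functions

$$
U_lO_l(z)U_{l-1}\cdots U_1O_1(z)U_0,
$$

where the $U_k$ are constant contractions and each $O_k$ is diagonal, with entries $1$ or of the form $b_a$. For $l\ge1$, its scalar members are kernels of depth-$l$ models of norm one.

These classes increase with $l$, and $\mathcal A_k\mathcal A_{k'}\subseteq\mathcal A_{k+k'}$. Each is closed under transposition, direct sums and composition with automorphisms of the disc. Direct sums show that the scalar members form an absolutely convex set. In particular, $\frac{1-|a|}{1-az}=\frac{1+ab_{\bar a}(z)}{1+|a|}$ belongs to $\mathcal A_1$, which proves (2).

Define

$$
\nu_l(f)=\inf\{c:\ f\equiv_TcF\text{ for some }F\in\mathcal A_l\},\qquad \bar\kappa_l(T)=\sup_{\|f\|_T\le1}\nu_l(f).
$$

For $l\ge1$, the function $\nu_l$ is a norm on $\mathbb C^{T+1}$. It is finite because $1$ and the $b_a$ span this space, by the Vandermonde determinant. Hence $\kappa_l\le\bar\kappa_l<\infty$. We prove all upper bounds for $\bar\kappa_l$.

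**Lemma A.1.** *If every $\rho$ with $\|\rho\|_T\le1$ is within $\varepsilon<1$ of $c\mathcal A_l$ in $\|\cdot\|_T$, then $\bar\kappa_l(T)\le c/(1-\varepsilon)$.*

*Proof.* The triangle inequality gives $\bar\kappa_l\le c+\varepsilon\bar\kappa_l$. ∎

### A.2 Proof of the Lower Bounds

Fix $0<\beta\le1$. Put

$$
w_\beta(t)=\prod_{j=1}^t\frac{j}{j-1+\beta},\qquad\|u\|_\beta^2=\sum_tw_\beta(t)|u(t)|^2.
$$

The weights are nondecreasing. Since $\frac j{j-1+\beta}\ge(1+1/j)^{1-\beta}$, we have

$$
w_\beta(s)\ge\beta^{-1}\Big(\frac{s+1}2\Big)^{1-\beta}\qquad(s\ge1). \tag{5}
$$

**Lemma A.2.** *If a contractive layer has input $u$, output $v$ and state $h$, then*

$$
\|v\|_\beta^2\le\beta^{-1}\|u\|_\beta^2,\qquad w_\beta(s)|h(s)|^2\le\beta^{-1}\|u\|_\beta^2.
$$

*Proof.* The norm $\|\cdot\|_\beta$ has reproducing kernel $(1-z\bar\zeta)^{-\beta}$. Put $Y=b_a(z)\overline{b_a(\zeta)}$. By (3),

$$
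(1-\beta Y)(1-z\bar\zeta)^{-\beta}=e_a(z)^\beta\,\overline{e_a(\zeta)^\beta}\,(1-\beta Y)(1-Y)^{-\beta}.
$$

The series $(1-\beta Y)(1-Y)^{-\beta}$ has nonnegative coefficients, because $w_\beta(t-1)/w_\beta(t)\ge\beta$. The displayed kernel is therefore positive semidefinite. This is the standard criterion for the multiplier bound $\|b_au\|_\beta^2\le\beta^{-1}\|u\|_\beta^2$.

For a general contractive layer, $AA^*+BB^*\preceq I$. Hence $B=(I-AA^*)^{1/2}X$ with $\|X\|_2\le1$. Thus $h$ is also the state of a diagonal bank of filters $b_a$ with input $\tilde u=Xu$. Let $\tilde v$ be the output of this bank. Contractivity and (4) give

$$
|v(t)|^2-|u(t)|^2\le|h(t)|^2-|h(t+1)|^2=|\tilde v(t)|^2-|\tilde u(t)|^2.
$$

Summing with weights $w_\beta$ yields $\|v\|_\beta^2\le\|u\|_\beta^2+(\beta^{-1}-1)\|\tilde u\|_\beta^2$, which proves the first claim.

For the second claim, set $\tilde u(t)=0$ for $t\ge s$. This leaves $h(s)$ unchanged, and (4) gives $|h(s)|^2=\sum_{t\ge s}|\tilde v(t)|^2\le\|\tilde v\|_\beta^2/w_\beta(s)$. ∎

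**Proof of Theorem 4.7 and the lower bound in Theorem 4.1.** Subtract the two trajectories. Each nonlinearity maps the difference of its arguments to a vector that is no longer. On that difference it therefore acts as some linear contraction.

After shifting time and scaling, it suffices to bound the impulse response of (1) with time-dependent contractions inserted. These contractions do not increase $\|\cdot\|_\beta$. Lemma A.2 and (5) give

$$
|h_k(s)|^2\le\beta^{-(k-1)}\Big(\frac2{s+1}\Big)^{1-\beta}.
$$

Let $1\le s\le T$. The input vanishes from time $s$ on, so $y(T)=c\sum_kp_k^\top h_k(s)$, where $p_k$ is computed by backpropagation. Backpropagation is a network of the same kind. It has weights $W_l^\top,\dots,W_1^\top$, runs backward in time, and receives a unit impulse at time $T$. The vector $p_k$ is the state of its $(l-k+1)$-th layer after $T+1-s$ steps. Hence

$$
|p_k|^2\le\beta^{-(l-k)}\Big(\frac2{T+2-s}\Big)^{1-\beta}.
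$$

Taking $s=\lceil T/2\rceil$ gives $|y(T)|\le4cl\,T^{\beta-1}\beta^{-(l-1)/2}$. Now optimize over $\beta$. ∎

### A.3 Transport of Energy

A nonnegative sequence $P$ is *$k$-reachable* on $[0,n]$ if some column $F\in\mathcal A_k$ has $|F_t|^2\ge P(t)$ for $0\le t\le n$. Extending $P$ by zero preserves reachability.

**Lemma A.3.** *Let $Q>T$ and $\omega=e^{2\pi\mathrm i/Q}$. Let $(\phi_i)$ be a finite family of scalar sequences such that $\sum_i|\phi_i(t)|^2$ is $k$-reachable on $[0,T]$. Then the column*

$$
\Phi(z)=Q^{-1/2}\big(\phi_i(\omega^jz)\big)_{i,\;0\le j<Q}
$$

*agrees up to lag $T$ with a member of $\mathcal A_k$.*

*Proof.* Let $F$ witness reachability. The column $\tilde F=Q^{-1/2}(F(\omega^jz))_j$ belongs to $\mathcal A_k$. Both $G(\tilde F)$ and $G(\Phi)$ are diagonal, and $G(\Phi)\preceq G(\tilde F)$. Apply (F4). ∎

We use two consequences.

**Sandwich rule.** Let $(\psi_i)$ be a second such family, for depth $k'$. If each scalar function $g_{ij}$ is uniformly within $\epsilon$ of $c\mathcal A_d$, then

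$$
\frac1Q\sum_{i,j}\psi_i(\omega^jz)\,g_{ij}(z)\,\phi_i(\omega^jz) \tag{6}
$$

is within $\epsilon$ of $c\mathcal A_{k+d+k'}$ in $\|\cdot\|_T$. Indeed, (6) equals $\Psi^\top\operatorname{diag}(g_{ij})\Phi$.

**Step rule.** If $P$ is $k$-reachable and $\sum_i|\phi_i(t)|^2\le P(t)$, then

$$
P(t)+\sum_i\big(|(b_{a_i}\phi_i)(t)|^2-|\phi_i(t)|^2\big)
$$

is $(k+1)$-reachable. To see this, multiply entry $(i,j)$ of $\Phi$ by $b_{a_i}(\omega^jz)$. The unused part of $P$ is carried by one further sequence, with multiplier $1$. By (F3), the sums may be replaced by integrals.

Put $\tau(t)=\ln(1+t)$, and define the Gamma profiles

$$
q_j(t)=\int_{\tau(t)}^{\tau(t+1)}\frac{\tau^je^{-\tau}}{j!}\,d\tau=\int_t^{t+1}\frac{\tau(s)^j}{j!\,(1+s)^2}\,ds.
$$

**Lemma A.4.** *Let $R\ge0$ and $\theta\ge0$. If $R+\theta q_j$ is $k$-reachable on $[0,n]$, then*

$$
R+\theta\Big(\frac1{j+2}\,q_j+\frac{j+1}{j+2}\,q_{j+1}\Big)
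$$

*is $(k+1)$-reachable on $[0,n]$.*

*Proof.* Let $M(t)=\tau(t)^{-(j+2)}$ for $t>0$. This is a positive mixture of the functions $(1+t)^{-\beta}$ with $\beta>0$. Hence $M(t)=\int e^{-\lambda t}d\mu(\lambda)$ for a positive measure $\mu$ on $(0,\infty)$. Put

$$
g(t)=\sqrt{\theta/j!}\;\frac{\tau(t)^{j+2}}{j+2}.
$$

For each $\lambda$, take $a=e^{-\lambda/2}$ and prescribe the state $h_\lambda(t)=\sqrt\lambda\,a^tg(t)$, which vanishes at $t=0$. The filter $b_a$ has this state when its input is

$$
\phi_\lambda(t)=\sqrt{\frac\lambda{1-e^{-\lambda}}}\;a^{t+1}\int_t^{t+1}g'(s)\,ds.
$$

Cauchy–Schwarz gives $\phi_\lambda(t)^2\le\int_t^{t+1}e^{-\lambda s}g'(s)^2ds$. Therefore

$$
\int\phi_\lambda(t)^2d\mu\le\int_t^{t+1}M(s)g'(s)^2ds=\theta q_j(t),
$$

and the step rule applies. By (4), it changes the profile by $J(t)-J(t+1)$, where

$$
J(t)=\int h_\lambda(t)^2d\mu=-M'(t)g(t)^2=\theta\,\frac{j+1}{j+2}\cdot\frac{\tau^{j+1}e^{-\tau}}{(j+1)!}
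$$

for $t>0$, and $J(0)=0$. Differentiating in $\tau$ shows that this change equals $\theta\frac{j+1}{j+2}(q_{j+1}-q_j)$. ∎

**Lemma A.5.** *Let $n\ge1$ and $L=\ln(4n)$. For integers $k\ge0$ and $1\le i\le\min(L,k+1)$, the profile*

$$
\frac{i^2}{88L(k+1)}\,q_k
$$

*is $(k+2i-1)$-reachable on $[0,n]$.*

*Proof.* Start from $\delta_0$, which is $0$-reachable. Apply the step rule to the inputs $\delta_0$, with $a=\sqrt{1-s}$ and the measure $ds/(2Ls)$ on $[1/(4n),1]$.

This step requires energy $1/2$ at lag zero and reduces the energy there by at most $1/(2L)$. At lag $1\le t\le n$, it adds at least

$$
\frac1{2L}\int_{1/(4t)}^{1/(2t)}s(1-s)^{t-1}ds\ge\frac3{128Lt^2}\ge\frac{q_0(t)}{44L}.
$$

Since $i\le L$, we can perform the step $i$ times and retain energy at least $1/2$ at lag zero. So $iq_0/(44L)$ is $i$-reachable.

Now pass from $q_j$ to $q_{j+1}$ by Lemma A.4. For $0\le j\le i-2$, apply the lemma twice. This retains fractions $1-(j+2)^{-2}$, whose product is at least $1/2$. For $i-1\le j<k$, apply it once. This retains fractions whose product is $i/(k+1)$. The total depth is $k+2i-1$. ∎

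### A.4 Proofs of the Main Theorems

#### Proof of the upper bound in Theorem 4.1

*Step 1: large sums of amplitudes.* Fix $n\ge1$. Put $X=\ln(n+1)$ and

$$
\Lambda_s=\inf_{0<\beta\le1}e^{\beta X}\beta^{-s}.
$$

For $s>0$, the infimum is attained at $\beta_s=\min(1,s/X)$. We also set $\beta_0=0$.

We claim that for every $k\ge0$ there is a polynomial $\phi$ of degree less than $n$, with nonnegative coefficients, such that $(\phi_t^2)$ is $k$-reachable and

$$
\phi(1)^2\gtrsim(k+1)^{-5/2}\Lambda_k. \tag{7}
$$

Let $j=\min(k,\lfloor X\rfloor)$. If $j=0$, then $\Lambda_k\le e$ and we take $\phi=1$. Otherwise, Lemma A.5 with $i=1$ allows $\phi_t^2=q_{j-1}(t)/(88j\ln(4n))$ for $t<n$. Cauchy–Schwarz gives

$$
\sum_{t<n}\sqrt{q_{j-1}(t)}\ge\int_0^X\sqrt{\frac{\tau^{j-1}}{(j-1)!}}\,d\tau.
$$

Using $\ln(4n)\le2X$ and Stirling's formula, we obtain

$$
\phi(1)^2\gtrsim\frac{X^j}{j^2\,j!}\gtrsim j^{-5/2}(eX/j)^j.
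$$

The last factor equals $\Lambda_k$ if $j=k$. Otherwise it is at least $e^{X-1}\ge\Lambda_k/e$. This proves (7).

Let $\phi$ and $\psi$ be the polynomials for depths $\lfloor(l-1)/2\rfloor$ and $\lceil(l-1)/2\rceil$. Evaluating at $\beta_{k+1}$ and using $0\le(\beta_{k+1}-\beta_k)X\le1$ shows that $\Lambda_{k+1/2}^2\le e\Lambda_k\Lambda_{k+1}$. For either parity of $l$, it follows that

$$
\phi(1)\psi(1)\gtrsim l^{-5/2}\Lambda_{(l-1)/2}=l^{-5/2}\,\frac{n+1}{E_l(n+1)}.
$$

*Step 2: one dyadic block.* Let $g$ be a polynomial supported on lags in $[2n,8n]$. Put $a=e^{-1/n}$ and $\chi=\psi b_a\phi$. For $t\ge2n$ we have $\chi_t=\sigma a^t$, where

$$
\sigma=(1-a^2)a^{-1}\phi(1/a)\psi(1/a)\ge\frac{\phi(1)\psi(1)}{2n}.
$$

Take $Q>\max(T,8n)$ and $c_j=g(\omega^{-j}/a)$. The maximum principle gives $|c_j|\le e^8\|g\|_\infty$. For $t\le T$, the $t$-th coefficient of $Q^{-1}\sum_jc_j\chi(\omega^jz)$ is $\chi_tg_ta^{-t}=\sigma g_t$. The sandwich rule with $d=1$ now gives

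$$
\nu_l(g)\lesssim l^{5/2}E_l(n+1)\,\|g\|_\infty. \tag{8}
$$

*Step 3: summation.* By (F1), we may assume that the target $f$ has $\|f\|_\infty\le1$. Write

$$
f\equiv_TV_2f+\sum_n(V_{4n}-V_{2n})f,
$$

where $n$ runs over the powers of two with $2n<T$. Each summand has supremum at most 6 and is covered by (8). The cubic polynomial $V_2f$ is covered by $1,z\in\mathcal A_1$ and by (8) with $n=1$.

There are $O(l)$ values of $n$ with $\ln(n+1)<l$, and each has $E_l(n+1)\le E_l(T)$. For the remaining values, the optimal $\beta$ is at most $1/2$, so

$$
E_l(n+1)\le\sqrt{(n+1)/T}\;E_l(T).
$$

These terms sum geometrically. Hence $\bar\kappa_l(T)\lesssim l^{7/2}E_l(T)$. ∎

#### Proof of Theorem 4.4

Let $\|\rho\|_T\le1$ and $0<\varepsilon\le1/4$. By (F1), choose $f\equiv_T(1-\varepsilon)\rho$, analytic on the closed disc, with $\|f\|_\infty\le1-\varepsilon$. Put $Z=(1+f)/(1-f)$ and $w=\operatorname{Re}Z$. Then $\varepsilon/2\le w\le|Z|\le2/\varepsilon$, and

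$$
1-f(z)\overline{f(\zeta)}=(1-z\bar\zeta)(1-f(z))\overline{(1-f(\zeta))}\cdot\frac{Z(z)+\overline{Z(\zeta)}}{2(1-z\bar\zeta)}. \tag{9}
$$

The coefficients of the last fraction form the Toeplitz matrix $\mathcal T=(\hat w(s-t))_{s,t\le T}$. Its quadratic form is $\int|p|^2w$, where $p(\xi)=\sum_{t\le T}p_t\bar\xi^t$. Integrals over circles are normalized.

*Step 1: decomposing $\mathcal T$.* Let $\Pi_a=|e_a|^2$ be the Poisson kernel, and put

$$
U(a)=\frac1{w(a)}\int pw\,\Pi_a.
$$

Both $w$ and $wU$ are harmonic, so $\Delta(w|U|^2)=2w|\nabla U|^2$. With $r=1-T^{-2}$, Green's formula gives

$$
\int|p|^2w=w(0)|U(0)|^2+\frac1\pi\int_{|a|<r}w|\nabla U|^2\ln\frac r{|a|}\,dA+\mathcal R(p). \tag{10}
$$

The remainder $\mathcal R(p)=\int|p|^2w-\int_{|a|=r}w|U|^2$ is the average over $|a|=r$ of $\min_{\gamma\in\mathbb C}\int|p-\gamma|^2w\,\Pi_a$. Taking $\gamma=\int p\,\Pi_a$ yields

$$
0\le\mathcal R(p)\le\frac2\varepsilon\sum_t|p_t|^2(1-r^{2t})\le\frac4{\varepsilon T}\sum_t|p_t|^2.
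$$

We have $U(a)=\sum_tp_t\Gamma_t(a)$, where $\Gamma(z,a)=\sum_{t\ge0}\Gamma_t(a)z^t$ is the analytic part of $w\Pi_a/w(a)$. On the circle, $\Pi_a(z)=\frac1{1-\bar az}+\frac a{z-a}$. Projecting the four terms of $(Z+\bar Z)\Pi_a$ gives

$$
2\Gamma(z,a)=\frac{Z(z)-\mathrm i\operatorname{Im}Z(a)}{w(a)}\,\Pi_a(z)+\frac1{1-\bar az}-\frac a{z-a}\qquad(|z|=1).
$$

The two simple fractions have $a$-gradients of size $O(|z-a|^{-2})$. The Schwarz–Pick lemma gives $|Z'(a)|\le2w(a)/(1-|a|^2)$. Consequently,

$$
|\nabla_a\Gamma|\lesssim\frac1{\varepsilon w(a)|z-a|^2},\qquad w(a)|\nabla_a\Gamma|^2\lesssim\frac{\varepsilon^{-3}}{|z-a|^4}. \tag{11}
$$

Formula (10) writes $\mathcal T=\int G(g_\iota)\,d\mu(\iota)$ for a positive measure $\mu$ and three kinds of scalar functions $g_\iota$. We attach a point $a_\iota$ to each.

- The function $\sqrt{w(0)}\,\Gamma(\cdot,0)$ has $a_\iota=0$. Its squared modulus is $O(\varepsilon^{-3})$.
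- The two real partial derivatives of $\Gamma(\cdot,a)$ in $a$, multiplied by $\sqrt{w(a)}$, have $a_\iota=a$.
- The polynomials in a spectral decomposition of $\mathcal R$ have $a_\iota=0$. Their squared moduli sum to at most $4(T+1)/(\varepsilon T)$ on the circle.

By (11), uniformly for $|z|=1$,

$$
\int\frac{|g_\iota(z)|^2}{|e_{a_\iota}(z)|^2}\,d\mu\lesssim\varepsilon^{-3}\Big(1+\int_0^r\frac{s\ln(1/s)}{(1-s^2)^2}\,ds\Big)\lesssim\varepsilon^{-3}\ln T. \tag{12}
$$

*Step 2: a feedback representation.* Put $v_\iota=(1-f)g_\iota/e_{a_\iota}$. Equations (3) and (9) give

$$
G(1)+\int G(b_{a_\iota}v_\iota)\,d\mu=G(f)+\int G(v_\iota)\,d\mu.
$$

By (F3), replace both integrals simultaneously by finite sums. We obtain a column $v$ and a diagonal matrix $O$ of filters $b_a$ such that $G(1)+G(Ov)=G(f)+G(v)$. By (F4), a constant contraction $V$ satisfies

$$
V\begin{pmatrix}1\\ Ov\end{pmatrix}\equiv_T\begin{pmatrix}f\\ v\end{pmatrix}. \tag{13}
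$$

For any input $x$, the energy of $v*x$ on $[0,T]$ depends linearly on $G(v)$, so the discretization does not change it. Parseval's identity and (12) therefore give $\|v\|_T^2\lesssim\varepsilon^{-3}\ln T$.

*Step 3: unrolling.* We follow [17]. Split the input into $l$ copies, each scaled by $l^{-1/2}$, and add a working register. In round $j$, apply $O$ to the register, and then apply $V$ to copy $j$ together with the register. Finally, add the copies with weights $l^{-1/2}$.

Let $(F,\Theta)\in\mathcal A_l$ be the transfer function from the input and the initial register to the output. Suppose the input is $1$ and the register starts at $v/\sqrt l$. By (13), every round restores the register and turns its copy into $f/\sqrt l$, up to lag $T$. Thus $F+\Theta v/\sqrt l\equiv_Tf$, and

$$
\|F-f\|_T\le\|v\|_T/\sqrt l.
$$

This is at most $\varepsilon$ once $l$ exceeds a constant multiple of $\varepsilon^{-5}\ln T$. Then $\|F-\rho\|_T\le2\varepsilon$, and Lemma A.1 gives $\bar\kappa_l(T)\le(1-2\varepsilon)^{-1}\le1+4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

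**Lemma A.6.** *Let $n\ge2$. Every polynomial $g$ of degree at most $n$ is a uniform limit of members of $9\|g\|_\infty\mathcal A_d$, for some $d\lesssim\ln n$.*

*Proof.* Apply the preceding proof with horizon $2n$, obtaining $\bar\kappa_d(2n)\le2$. Then $g\equiv_{2n}3\|g\|_\infty F$ for some $F\in\mathcal A_d$, so $g=3\|g\|_\infty V_nF$. By (F2), $V_nF/3$ is a uniform limit of absolutely convex combinations of rotations of $F$. ∎

#### Proof of Theorem 4.3

Part 1 follows from Theorem 4.1, since $\alpha\le1-\eta/2$ and $1-\alpha+\alpha\ln\alpha\ge(1-\alpha)^2/2$.

For part 2, fix a small $\delta>0$, let $T$ be large in terms of $\delta$, and put $N=\lceil T^\delta\rceil$. By (F1), assume $\|f\|_\infty\le1$. Write

$$
f\equiv_TV_{N^2}f+\sum_M(V_{MN}-V_M)f,
$$

where $M=N^2,N^3,\dots$ runs over at most $1/\delta$ values below $T$. Lemma A.6 handles the first term with depth $O(\ln N)$ and bounded norm. Fix another block $g$. It is supported on $[M,2MN]$ and has $\|g\|_\infty\le6$.

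*Step 1: spreading to scale $M$.* Take $k=\lfloor\ln M-\frac12\ln N\rfloor$ and $i=\lfloor\ln N\rfloor$. By Lemma A.5, a profile $P=\theta q_k$ with $\theta\gtrsim\delta^2$ is reachable on $[0,T]$ with depth at most $\ln T+2\ln N$.

Let $n$ run over the powers of two in $[M/N,M/5]$. Let $\phi_n$ be the polynomial with coefficients $\sqrt{P(t)}$ for $n\le t<2n$, and zero elsewhere.

The Gamma density that defines $q_k$ has mean and variance $k+1\le\ln T+1$. On the $\tau$ scale, the intervals $[n,2n)$ cover all points within $\frac12\ln N-O(1)$ of this mean. By Chebyshev's inequality, they carry at least half of the mass.

On each interval, $\tau\ge k/2$ and $\tau$ changes by at most $\ln2$. So each of $\tau^k$ and $(1+t)^2$ changes by a factor of at most 4, and $P$ by a factor of at most 16. It follows that

$$
\sum_n\frac{\phi_n(1)^2}{n}\gtrsim\theta\gtrsim\delta^2. \tag{14}
$$

*Step 2: focusing.* Put $a=e^{-1/n}$ and $\xi_n(z)=\big(\frac{1-a}{1-az}\big)^2$. With $Q=T+1$, define

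$$
g_{nj}(z)=(\omega^jz)^{-5n}\,\xi_n(\omega^jz)\,g(z).
$$

This function is analytic because $5n\le M$. Averaging over $j$ gives

$$
\frac1Q\sum_{n,j}\phi_n(\omega^jz)^2g_{nj}(z)\equiv_T\sigma g(z), \tag{15}
$$

where $\sigma$ is the sum over $n$ of the coefficient of $z^{5n}$ in $\phi_n^2\xi_n$. Only coefficients of $\xi_n$ with indices in $[n,3n]$ contribute, and each of these is $\gtrsim1/n$. Hence (14) gives $\sigma\gtrsim\delta^2$.

*Step 3: the middle factors have small depth.* After a rotation, $g_{nj}=\xi_np$, where $p$ is a polynomial with $\deg p\le2nN^2$ and $\|p\|_\infty\le6$. On the circle, Bernstein's inequality and $|\xi_n'|\le4n|\xi_n|$ give

$$
|(\xi_np)'|\le36nN^2|\xi_n|.
$$

Also, $|\xi_n|/|b_a'|=(1-a)/(1+a)\le1/n$. Thus $H=(\xi_np)\circ b_a^{-1}$ satisfies $\|H\|_\infty\le6$ and $\|H'\|_\infty\le36N^2$. By Cauchy–Schwarz,

$$
\sum_{t>N^6}|H_t|\le36/N.
$$

Apply Lemma A.6 to the Taylor polynomial of $H$ of degree $N^6$, and undo the two automorphisms. This shows that $g_{nj}$ is uniformly within $37/N$ of $O(1)\cdot\mathcal A_d$, with $d\lesssim\ln N$.

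*Step 4: assembly.* Let $l\ge2\ln T+4\ln N+d$. The sandwich rule and (15) place $g$ within $O(\delta^{-2}/N)$ of $O(\delta^{-2})\cdot\mathcal A_l$ in $\|\cdot\|_T$. Summing the blocks places $f$ within $O(\delta^{-3}/N)\le1/2$ of $O(\delta^{-3})\cdot\mathcal A_l$.

Lemma A.1 gives $\bar\kappa_l(T)\lesssim\delta^{-3}$ at depth $(2+O(\delta))\ln T$. Choose $\delta$ to be a small constant multiple of $\eta$. ∎

#### Proof of Theorem 4.5

Let $F\in\mathcal A_l$ be scalar. Consider one of its diagonal factors $O$, with incoming column $u$. For each coordinate $j$, form the vector of the first $T+1$ coefficients of $u_j$ and of $O_{jj}u_j$. Regard it as an element of $\mathbb R^{4T+4}$, and apply (F5) to these vectors.

Keep the coordinates with $s_j\ne0$. Let $\tilde u=(\sqrt{s_j}\,u_j)_j$, and let $\tilde O$ be the corresponding part of $O$. The inequalities in (F5) are preserved under the linear maps that recover the complex coefficients. Hence

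$$
G(\tilde u)\preceq G(u),\qquad G(\tilde O\tilde u)\succeq\lambda^{-2}G(Ou).
$$

By (F4), there are contractions $X$ and $Y$ with $Y\tilde OXu\equiv_T\lambda^{-1}Ou$.

Make this replacement in every layer, and absorb $X$ and $Y$ into the constant matrices. The result represents $\lambda^{-l}F$ up to lag $T$ and has width at most $4d(T+1)$. For $d=\lceil(1+4l/\theta)^2\rceil$, we have $\lambda^l\le e^{\theta/2}<1+\theta$. All our upper bounds were proved for $\bar\kappa_l$, so the theorem follows. ∎

#### Proof of Corollary 4.2

For fixed $l\ge2$ and large $T$,

$$
E_l(T)=T\Big(\frac{l-1}{2e\ln T}\Big)^{(l-1)/2},
$$

and $E_1(T)=T$. The first claim follows from Theorem 4.1.

For the second, take $1/\lambda=2K(l+1)^4E_{l+1}(T)$. Theorem 4.5 provides the deep model. A depth-$l$ approximation has $|\rho(T)|\ge\lambda/2$, so by Theorem 4.1 its norm is at least $\lambda E_l(T)/(8l)=\Omega_l(\sqrt{\ln T})$. ∎
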